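# The Capacity of Salient Feature Subset Recovery under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two unknown distributions on $d$ discrete features have a likelihood ratio that depends on only $k$ of them. The features may be arbitrarily dependent, and every other set of $k$ features loses at least $\eta$ in relative entropy. We determine the largest rate $n^{-1}\log\binom dk$ at which the salient set can be recovered from $n$ samples of each distribution. This capacity has a single-letter formula. Below it, a decoder that knows neither distribution succeeds, provided $|\mathcal X|^k\log n=o(n)$. Above it, the worst-case success probability of every decoder vanishes exponentially. The converse holds on every alphabet, including the binary one, when $k\to\infty$, and for every $k$ on a sufficiently large fixed alphabet. If the log-likelihood ratio is bounded by $L$, the formula shows that asymptotically $2(1+e^L)k\log(d/k)/\eta$ samples suffice, and that this constant cannot be lowered.**

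***Index Terms*—Salient feature subset, Capacity, Strong converse, Dependent features, Universal decoding, Randomized encoding.**

## I. Introduction

Suppose that a very large number of genetic markers are measured in a case–control study, and that a few of them account for the entire difference between the groups. The remaining markers are not independent noise. Through linkage and shared ancestry, many are imperfect proxies for the relevant ones, and some proxies will fit the sample better than the truth. The investigator has no model of this dependence and too few subjects to learn one. How many markers can be screened before the relevant set is lost?

Tan, Johnson and Willsky [1] formalized this question. They called a set *salient* if it retains the full Chernoff–Stein exponent, and they left the conditional law of the other features unspecified. They stated that recovery is possible when $d$ grows at a small exponential rate in $n$ and, under an entropy condition, impossible at a large one. Narrowing the gap was their first open problem.

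This paper makes three contributions. First, we define a single-letter quantity $C(\eta)$ and construct a universal decoder that attains every rate below it. The decoder judges each candidate set against the values that the other candidates take on the same sample. Second, we prove a matching strong converse, so $C(\eta)$ is the capacity. The difficulty is to make exponentially many overlapping sets as confusable as the formula allows, while even a single wrong feature costs $\eta$. Third, we minimize $C(\eta)/\eta$ over the model class of [1] and obtain a sharp sample-size condition in closed form.

Sharp thresholds were previously known under specified feature laws. Results for independent features include Malyutov's work on screening [2] and the general theories in [3], [4]. The closest earlier result is that of Aksoylar and Saligrama [5]. For fixed $k$, a known observation model, and features that are i.i.d. given a latent variable, they obtain a threshold in terms of conditional mutual information. Here no latent structure is assumed, and an auxiliary variable arises from the minimax problem itself. For general dependence, sample complexities are known up to constant factors in Gaussian linear regression [6], [7] and for noiseless Boolean functions [8]. To our knowledge, no capacity theorem was known for the model of [1].

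Several tools are borrowed. The decoder uses multiplicative weights [9] and an online-to-batch conversion [10]. Choosing the update by a one-round minimax argument follows an idea from sequential decision making [11]. The converse uses private simultaneous messages [12], the rank encoding of Ishai and Kushilevitz [13], and Birnbaum's decomposition of binary experiments [14].

## II. Notation, System Model and Definitions

Logarithms are natural. Let $\mathcal X$ be a fixed finite alphabet with $|\mathcal X|\ge2$, and let $P,Q$ be distributions on $\mathcal X^d$. For $T\subset[d]$, write $P_T,Q_T$ for the marginals and $D_T:=D(P_T\|Q_T)$. For $1\le k<d$ put
$$m:=|\mathcal X|^k,\qquad R_n:=\frac1n\log\binom dk=\frac{k\log(d/k)+O(k)}{n}.$$

### A. Salient Sets and Decoders

A set $S$ is *salient* if
$$P=P_S\,W,\qquad Q=Q_S\,W \tag{1}$$
for a common conditional law $W$ of $x_{S^c}$ given $x_S$. This is equivalent to $D_S=D(P\|Q)$ [1, Lemma 1]. A *decoder*, possibly randomized, receives $n$ independent samples from each of $P$ and $Q$ and returns a $k$-set $\widehat S$.

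A pair $(p,q)$ of distributions on a finite set $\mathcal U$ is *$L$-bounded* if $e^{-L}q\le p\le e^Lq$. Channels and mixtures preserve this property. Two such pairs are *equivalent* if their likelihood ratios have the same law under the second distribution.

### B. Definition of the Capacity Function

A *test pair* for $(p,q)$ consists of a channel $K$ from $\mathcal U$ to some finite set $\mathcal Z$ and a channel $V$ from $\mathcal Z$ back to $\mathcal U$. Under the joint laws $p(u)K(z|u)$ and $q(u)K(z|u)$ of $(U,Z)$, define
$$J(K,V):=\mathbb E_p\log\frac{p(U|Z)}{V(U|Z)}+\mathbb E_q\log\frac{q(U|Z)}{V(U|Z)},$$
$$\Delta(K,V):=D(p\|q)-D(pKV\|qKV).$$

*Definition 1 (Capacity Function):* For $0\le\eta\le D(p\|q)$,
$$C(\eta;p,q):=\inf\{J(K,V):\ \Delta(K,V)\ge\eta\}. \tag{2}$$

Think of $U$ as the salient vector, of $Z$ as what the population of candidates reveals about it, and of $V(\cdot|Z)$ as the law of a wrong candidate. Then $\Delta$ is the divergence lost by a wrong candidate. The quantity $J$ is the evidence for the true candidate supplied by one sample from each class.

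For any two distributions on $\mathcal U$, also define
$$D^L(p,q):=\max_{g:\,\mathcal U\to[-L,L]}\Big\{\sum_up(u)g(u)-\sum_uq(u)e^{g(u)}+1\Big\}.$$

*Lemma 1 (Basic Properties):*

(a) $D^L=D$ on $L$-bounded pairs. For arbitrary pairs,
$$|D^L(p,q)-D^L(p',q')|\le e^L\big(\|p-p'\|_1+\|q-q'\|_1\big).$$

(b) For $L$-bounded $(p,q)$, the function $C(\cdot\,;p,q)$ is nondecreasing, convex and at most $2\log2$. In particular, it is continuous on $(0,D(p\|q))$. Equivalent pairs have the same capacity function.

All proofs are given in the appendices.

## III. Conditions for Recovery under Arbitrary Dependence

### A. Assumptions on the Distributions

We use the three assumptions of [1].

A1: (*Saliency*) Some $k$-set $S$ satisfies (1).

A2: (*$\eta$-Distinguishability*) $D_T\le D_S-\eta$ for every $k$-set $T\ne S$.

A3: (*$L$-Boundedness*) The pair $(P_S,Q_S)$ is $L$-bounded.

Let $\mathcal P(p,q,\eta)$ be the class of all $(P,Q)$ that satisfy A1–A3 and have $(P_S,Q_S)$ equivalent to $(p,q)$. Only A2 restricts the law $W$.

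### B. An Achievability Result

The first theorem does not require A2. It bounds the loss in the Chernoff–Stein exponent caused by selecting the features from data.

*Theorem 2 (Main Result: Achievability):* For all $L,\epsilon>0$ there is a $c>0$ with the following property. If $n\ge2$ and $m\log n\le cn$, there is a decoder, depending only on $(n,d,k,\mathcal X,L,\epsilon)$, such that
$$\Pr\big(D_{\widehat S}<D_S-\eta-\epsilon\big)\le e^{-cn/m}$$
for every $(P,Q)$ satisfying A1 and A3 and every $\eta\in(0,D_S]$ with
$$C(\eta;P_S,Q_S)\ge R_n+\epsilon .$$

The decoder keeps a weight on every $k$-set. For each new sample $x$, it forms the weighted histogram of the subvectors $x_T$. This histogram serves both as $Z$ and as $V(\cdot|Z)$. By (1), it is produced from $x_S$ by the same channel in both classes, whatever $W$ may be. As long as the weight rests on poor sets, this channel is feasible in (2). A minimax update then raises the log-weight of $S$ by about $C(\eta)$ per pair of samples.

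Under A2 with $\eta$ known, the decoder does not need $k$. An upper bound $\bar k$ with $|\mathcal X|^{\bar k}\log n=o(n)$ suffices, with no loss of rate (Appendix B). This answers another question raised in [1].

### C. A Strong Converse

*Theorem 3 (Main Result: Converse):* Let $(p,q)$ be an $L$-bounded pair on $\mathcal U$, let $0<\eta<D(p\|q)$, and let $R>C(\eta;p,q)$. There are constants $c>0$ and $a_0<\infty$, depending only on $(p,q,\eta,R)$, with the following property. Suppose that $k=O(\log n)$, that $R_n\ge R$, and that one of the following holds:

(a) $k=1$ and $|\mathcal X|\ge|\mathcal U|$;

(b) $|\mathcal X|\ge a_0$;

(c) $k\to\infty$.

Then for all large $n$, every decoder has $\Pr(\widehat S=S)\le e^{-cn}$ on some member of $\mathcal P(p,q,\eta)$.

Case (c) is the regime emphasized in [1], in which $n$, $d$ and $k$ all grow. It includes binary features.

*Corollary 4 (Capacity):* Fix an $L$-bounded $(p,q)$ and $0<\eta<D(p\|q)$. Suppose that $|\mathcal X|^k\log n=o(n)$ and $k\log(d/k)/n\to R$.

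- If $R<C(\eta;p,q)$, the minimax error probability over $\mathcal P(p,q,\eta)$ tends to zero.
- If $R>C(\eta;p,q)$, it tends to one in each of the cases (a)–(c).

For the first claim, apply Theorem 2 with $\eta-2\epsilon$ in place of $\eta$ and use the continuity of $C$. The second follows from Theorem 3 at a slightly smaller rate.

*Remark:* We do not use the high-dimensional theorems of [1], which need further hypotheses as stated. Take $k=1$ and binary features. If a non-salient feature is an independent Bernoulli$(1/n)$ bit, its empirical divergence is infinite with probability bounded away from zero. Thus A1–A3 alone do not give the exhaustive search decoder of [1] a uniformly positive exponent. If instead all non-salient features are constant, their conditional entropy is zero and recovery is easy for every $d$. Thus an entropy bound alone cannot give a converse.

## IV. Specialization to the Worst Bounded Likelihood Ratio

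We now optimize over the salient distributions as well, so that only $\eta$ and $L$ remain.

*Theorem 5 (Closed Form):* Every $L$-bounded pair satisfies
$$C(\eta;p,q)\ge\frac{\eta}{2(1+e^L)} .$$
For every $\epsilon>0$, some $L$-bounded pair on three letters has $C(\eta;p,q)\le(1+\epsilon)\eta/(2(1+e^L))$ for all sufficiently small $\eta$.

Combining this with Theorems 2 and 3 gives the following condition.

*Corollary 6 (Necessary and Sufficient Condition):* Fix $\mathcal X$, $L$, $\eta$ and $\epsilon\in(0,1)$, and let $|\mathcal X|^k\log n=o(n)$. Put
$$n^*:=\frac{2(1+e^L)}{\eta}\;k\log\frac dk .$$
If $n\ge(1+\epsilon)n^*$, the minimax error probability under A1–A3 tends to zero. If $n\le(1-\epsilon)n^*$, $k\to\infty$ and $\eta<\eta_0(L,\epsilon)$, it tends to one.

Capacity cannot in general be reached by scoring each candidate from its own empirical distributions, however the score is chosen.

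*Proposition 7 (Marginal Statistics Do Not Suffice):* Let $k=1$ and $|\mathcal X|=3$. Fix $L,\epsilon>0$ and a sufficiently small $\eta$. Suppose that $R_n\ge(1+\epsilon)\eta/(4(1+e^L))$. Then every decoder that sees only the two empirical distributions of each single feature has worst-case error probability tending to one under A1–A3.

## V. Conclusion and Further Work

The function (2) is the exact threshold for salient set recovery when the dependence among the features is unknown and unrestricted. Three questions remain open. For fixed $k\ge2$ on a small alphabet, we have shown only that (2) is achievable. We have not determined the best error exponent below capacity. Finally, our decoder maintains $\binom dk$ weights, and it would be useful to attain capacity efficiently for structured families such as trees.

## Appendix A: Proof of Lemma 1

(a) Pointwise maximization gives $g=\log(p/q)$, which is admissible for an $L$-bounded pair. The Lipschitz bound follows from $|g|\le e^L$ and $e^g\le e^L$.

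(b) Monotonicity is clear. A constant $Z$ with $V=(p+q)/2$ has $\Delta=D(p\|q)$ and $J\le2\log2$.

For convexity, time-share between two test pairs and include the choice in $Z$. This averages $J$. By convexity of divergence, the new $\Delta$ is at least the average of the old ones.

For equivalence, let $f$ map each letter to its likelihood ratio, sending null letters to any attained value. The conditional law $B$ of $U$ given $f(U)$ is the same under $p$ and $q$. A test pair $(K',V')$ for the laws of $f(U)$ gives the test pair $(fK',V'B)$ for $(p,q)$, with the same $J$ and $\Delta$. Conversely, $(K,V)$ gives $(BK,Vf)$. By data processing, this does not increase $J$ or decrease $\Delta$. ∎

## Appendix B: Proof of Theorem 2

Let $\gamma>0$ be small in terms of $L$ and $\epsilon$. The constants $c_i>0$ depend only on $L$ and $\epsilon$, and $c$ is chosen last. The condition $m\log n\le cn$ then forces $n$ to be large. By Lemma 1 we may assume $R_n+\epsilon<2$. We may also assume $\eta+\epsilon\le D_S$, since otherwise the claim is trivial.

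*Step 1: The update rule.* Let $\mathcal U=\mathcal X^k$. For a distribution $v$ on $\mathcal U$, round each entry of $(1-\gamma)v+\gamma/m$ down to a multiple of $1/\lceil2m/\gamma\rceil$, and give the remaining mass to a fixed letter. The result $\hat v$ satisfies
$$\hat v\ge(1-\gamma)v+\frac{\gamma}{2m},\qquad\|\hat v-v\|_1\le2\gamma. \tag{3}$$
Let $\mathcal Z$ be the finite set of possible results, and set $V(u|z):=z(u)$.

Fix an $L$-bounded $(p,q)$ on $\mathcal U$ and an $\eta$ with $C(\eta;p,q)\ge R_n+\epsilon$. The channels $K$ from $\mathcal U$ to $\mathcal Z$ with $\Delta(K,V)\ge\eta$ form a nonempty compact convex set $\mathcal K$. For channels $F_0,F_1$ from $\mathcal Z$ to $\mathcal U$ with all entries at least $\gamma/m$, put
$$\Psi(F,K):=\mathbb E_p\log\frac{F_0(U|Z)}{V(U|Z)}+\mathbb E_q\log\frac{F_1(U|Z)}{V(U|Z)} .$$
This function is continuous, concave in $F$ and linear in $K$.

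For a given $K\in\mathcal K$, take $F_0=(1-\gamma)p(u|z)+\gamma/m$ and $F_1=(1-\gamma)q(u|z)+\gamma/m$. Then $\Psi\ge J(K,V)-4\gamma$. By the minimax theorem for continuous concave–convex functions on compact convex sets [15], a single $F$ satisfies
$$\Psi(F,K)\ge R_n+\epsilon-4\gamma\quad\text{for all }K\in\mathcal K. \tag{4}$$

*Step 2: A run with known marginals.* Reserve the last $\lfloor\gamma n\rfloor$ samples of each class. Start with uniform weights $w_1$ on the $k$-sets and perform $N=\lfloor2(1-2\gamma)n\rfloor$ rounds.

In round $i$, toss a fair coin $Y_i$. Take the next unused sample $X^i$ from $P$ if $Y_i=0$, and from $Q$ if $Y_i=1$. The unreserved samples run out with probability at most $e^{-c_1n}$, so we may analyze the run with an unlimited supply. Set
$$v_i(u):=\sum_Tw_i(T)\mathbf 1\{X^i_T=u\},\qquad Z_i:=\hat v_i,$$
$$e_i(T):=\frac{F_{Y_i}(X^i_T|Z_i)}{V(X^i_T|Z_i)},\qquad w_{i+1}(T):=\frac{w_i(T)e_i(T)}{\sum_{T'}w_i(T')e_i(T')} .$$
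The run outputs a list consisting of $n$ independent draws from each of $w_1,\dots,w_N$.

By (3), the normalizing sum is at most $1/(1-\gamma)$. Since $w_{N+1}(S)\le1$, we always have
$$\sum_{i\le N}\log e_i(S)\le nR_n+4\gamma n. \tag{5}$$

Suppose now that $(P_S,Q_S)=(p,q)$. Call round $i$ *poor* if
$$\sum_Tw_i(T)D_T\le D_S-\eta-4e^L\gamma .$$
Condition on the past. By (1), the conditional law $K_i$ of $Z_i$ given $X^i_S$ is the same in both classes. By (3), $pK_iV=\mathbb E_P\hat v_i$ is within $2\gamma$ in $\ell_1$ of $\sum_Tw_i(T)P_T$, and likewise for $q$. Lemma 1(a) and convexity give
$$D(pK_iV\|qK_iV)\le\sum_Tw_i(T)D_T+4e^L\gamma .$$
Thus $K_i\in\mathcal K$ in a poor round, and (4) yields
$$\mathbb E[\log e_i(S)\mid\text{past}]=\tfrac12\Psi(F,K_i)\ge\tfrac12(R_n+\epsilon)-2\gamma .$$

If all rounds are poor, these conditional means sum to at least $n(R_n+\epsilon-10\gamma)$. This exceeds the bound (5) by at least $\epsilon n/2$. Since $|\log e_i(S)|\le\log(2m/\gamma)$, Azuma's inequality bounds the probability of this event by $e^{-c_2n/m}$.

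Since $0\le D_T\le L$, a round that is not poor puts weight at least $\gamma/(L+1)$ on sets with
$$D_T\ge D_S-\eta-5e^L\gamma. \tag{6}$$
Hence the list contains such a set except with probability $e^{-c_3n/m}$.

*Step 3: Unknown marginals.* Put $\beta=\gamma^3/20$ and $\delta=e^{-\beta n/m}$. For each multiple $\bar\eta$ of $\gamma$ in $(0,L]$, consider the $L$-bounded pairs on $\mathcal U$ with $D(p\|q)\ge\bar\eta$ and $C(\bar\eta;p,q)\ge R_n+\epsilon$. Choose a $\delta$-net of this family from among its own members, in the metric $\|p-p'\|_1+\|q-q'\|_1$. By the volume bound, $(5/\delta)^{2m}$ points suffice.

Perform Step 2 on the same data for every level and every net point. Merge the lists, adding an arbitrary $k$-set so that the result is nonempty. The merged list has at most $e^{3\beta n}$ members.

For the true pair, round $\eta$ up to a level $\bar\eta\le D_S$. By monotonicity of $C$, some net point $(p,q)$ at this level is within $\delta$ of $(P_S,Q_S)$. Replacing $(P,Q)$ by $(pW,qW)$ changes the law of the data by at most $n\delta\le e^{-\beta n/(2m)}$ in total variation. It changes each $D_T$ by at most $e^L\delta\le\gamma$. By (6), except with probability $e^{-c_4n/m}$, the merged list contains a set with $D_T\ge D_S-\eta-8e^L\gamma$.

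*Step 4: Validation.* Return the listed set that maximizes $D^L(\widehat P_T,\widehat Q_T)$, computed from the reserved samples. Each of these empirical distributions has $\ell_1$ error above $\gamma$ with probability at most $2^me^{-\gamma^3n/4}$. A union bound shows that all listed scores are accurate to $2e^L\gamma$, except with probability $e^{-c_5n}$. Then $D_{\widehat S}\ge D_S-\eta-12e^L\gamma$, which proves the theorem. ∎

*Unknown $k$.* Run the decoder for every size up to $\bar k$. Return the smallest output whose validation score is within $\eta/2$ of the best. Below capacity, and with $\epsilon$ small, the run of size $k$ returns $S$ with probability tending to one. No set has divergence above $D_S$. Every set of size less than $k$ lies in a $k$-set other than $S$, so its divergence is at most $D_S-\eta$. The rule therefore returns $S$.

## Appendix C: Proof of Theorem 3

By continuity of $C$, there is a test pair $(K,V)$ with $J<R$ and $\Delta>\eta$. The hypotheses also imply $d/k^2\to\infty$.

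### 1) Planting

Suppose that we have a channel $\Lambda$ from $\mathcal Z$ to $\mathcal X^d$, a map $f:\mathcal X^k\to\mathcal U$ and a family $\mathcal C$ of $k$-sets such that
$$f(X_S)\sim V(\cdot|z)\ \text{ under }\Lambda(\cdot|z),\quad\text{for all }z\text{ and all }S\in\mathcal C. \tag{7}$$
Define $P^S$ by drawing $U\sim p$, then $Z\sim K(\cdot|U)$, and then $X\sim\Lambda(\cdot|Z)$ conditioned on $f(X_S)=U$. Define $Q^S$ in the same way from $q$. Their likelihood ratio is $(p/q)(f(x_S))$. Hence A1 and A3 hold, and the salient pair is equivalent to $(p,q)$.

Reveal the variables $Z$ to the decoder. Compare with the reference law in which $Z$ has the same marginal in each class and $X\sim\Lambda(\cdot|Z)$. This law does not depend on $S$. The log-likelihood ratio against it is a sum of $n$ terms $\log[p(U|Z)/V(U|Z)]$ and $n$ terms $\log[q(U|Z)/V(U|Z)]$. Under the planted law, these are independent and bounded, with total mean $nJ$.

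Let $\tau=(R-J)/3$, and split according to whether the sum exceeds $n(J+\tau)$. Hoeffding's inequality and a change of measure bound the success probability, averaged over $S\in\mathcal C$, by
$$e^{-c'n}+e^{n(J+\tau)}/|\mathcal C| .$$
It therefore suffices to arrange (7), A2, and
$$\log|\mathcal C|\ge(1-o(1))\,k\log(d/k). \tag{8}$$

In case (a), let the features be i.i.d. with law $V(\cdot|z)$ under $\Lambda$. Let $f$ be the identity and $\mathcal C$ the family of all singletons. Each wrong feature has laws $(pKV,qKV)$, so A2 holds.

### 2) An Encoding That Reveals One Entry of a Table

Identify $\mathcal U$ with $\{0,\dots,|\mathcal U|-1\}$, and let $\Xi=\mathbb F_2^r$.

*Lemma 8:* There are an $\mathbb F_2$-vector space $\mathbb M$, whose dimension may be taken arbitrarily large, and a map $\Gamma:\mathbb M\to\mathcal U$ with the following property. Every table $\Phi:\Xi\to\mathcal U$ has a random injective affine encoding $\alpha(\xi)=\alpha(0)+A\xi\in\mathbb M$ such that:

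(i) $\Gamma(\alpha(\xi))=\Phi(\xi)$ for all $\xi$;

(ii) the law of $\alpha(\xi)$ depends on $(\Phi,\xi)$ only through $\Phi(\xi)$;

(iii) the law of $A$ does not depend on $\Phi$.

*Proof:* For $\zeta\in\Xi$ and $1\le j<|\mathcal U|$, form the row vector $(\xi-\zeta,\mathbf 1\{j>\Phi(\zeta)\})$. Let $G(\xi)$ be the block-diagonal matrix with these rows as its blocks, padded with any number of zero columns. Exactly $\Phi(\xi)$ rows vanish, so the rank of $G(\xi)$ is $(|\mathcal U|-1)2^r-\Phi(\xi)$. The linear part of $G$ is injective and does not involve $\Phi$.

Put $\alpha(\xi)=G_1G(\xi)G_2$, where $G_1,G_2$ are independent uniform invertible matrices. Then $\alpha(\xi)$ is uniform among the matrices of that rank. Let $\Gamma$ read $\Phi(\xi)$ from the rank, with arbitrary values at unused ranks. ∎

### 3) Case (b): A Large Fixed Alphabet

Choose $r$ with $(1-2^{-r})\Delta>\eta$, put $a_0=|\mathbb M|$, and regard $\mathbb M$ as a subset of $\mathcal X$. Form $k$ consecutive blocks of $\lfloor d/k\rfloor$ features, and make any remaining features constant.

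Under $\Lambda(\cdot|z)$, draw a table $\Phi$ with i.i.d. $V(\cdot|z)$ entries and draw its encoding $\alpha$. Draw i.i.d. uniform $\xi_{i,v}\in\Xi$, and masks $\theta_1,\dots,\theta_k\in\mathbb M$ uniform subject to $\sum_i\theta_i=\alpha(0)$. Feature $v$ of block $i$ is
$$X_{i,v}=\theta_i+A\xi_{i,v}.$$
Let $\mathcal C$ consist of all *transversals*, that is, sets with one feature in each block. Let $f(x)=\Gamma(\sum_ix_i)$.

The features of a transversal $T$ sum to $\alpha(\xi_T)$, where $\xi_T$ is the sum of their $\xi_{i,v}$. This gives (7), and (8) is clear. Conditioning on $f(X_S)=U$ sets $\Phi(\xi_S)=U$. It leaves the $\xi_{i,v}$ uniform and the other table entries i.i.d.

If a $k$-set $T$ misses a block, the masks that it involves are uniform and independent of everything else. By (iii), $D_T=0$.

If $T\ne S$ is a transversal, then $X_T$ is uniform given its sum. By (ii), it is the output of a fixed channel with input $\Phi(\xi_T)$. Since $\xi_T-\xi_S$ is uniform, this input has law $(1-2^{-r})pKV+2^{-r}p$ under $P^S$, and likewise under $Q^S$. Convexity gives $D_T\le D_S-(1-2^{-r})\Delta$, so A2 holds.

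### 4) Case (c): Binary Features

We use only two letters of $\mathcal X$. The encoded value will be a sparse linear function of the $k$ selected bits, encrypted by a parity. A nearly correct set loses the parity. A very wrong set reads, at best, a fresh table entry.

*Normal form.* We may assume that $\mathcal U=\mathcal J\times\mathbb F_2$ and that the first coordinate has the same law under $p$ and $q$. To see this, let $\rho=\|p-q\|_1/2$. For each $j=(u,u')$ with $p(u)>q(u)$ and $p(u')<q(u')$, create two letters:

- $(j,0)$ receives the fraction $(q-p)(u')/\rho$ of both masses of $u$;
- $(j,1)$ receives the fraction $(p-q)(u)/\rho$ of both masses of $u'$.

Each letter with $p=q$ gets an index $j$ of its own. The new pair has the stated property and is equivalent to the old one. By Lemma 1(b), we may choose $(K,V)$ for the new pair.

Write $u\oplus\kappa$ for the addition of a bit $\kappa$ to the second coordinate. For uniform $\kappa$, the variable $U\oplus\kappa$ has the same law in both classes.

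*Constants.* Fix a small $\gamma>0$, and take $r$ with $2^{-r}\le\gamma$. Let $g=\dim\mathbb M$. Let $\nu$ be the law on $\mathbb M$ that gives $0$ with probability $1-\gamma$ and a uniform element otherwise. Choose $g,\ell_1,\ell_2$ so that:

- with probability at least $1-\gamma$, $\ell_1$ independent draws from $\nu$ span $\mathbb M$ and include $0$;
- $\ell_12^{r-g}\le\gamma$;
- with probability at least $1-\gamma$, $\ell_2$ independent draws include every element of $\mathbb M$.

The first event fails with probability at most $2^g(1-\gamma/2)^{\ell_1}+\gamma^{\ell_1}$. So $\ell_1=O_\gamma(g)$ suffices, and the second condition then holds for large $g$. Put $\ell=\ell_1+\ell_2$. None of these constants depends on $k$.

*The map $f$.* Among the positions $1,\dots,k$, use the first $k_0=o(k)$ as *address positions*. They form $\lceil\frac12\log_2k\rceil$ groups, each of odd size $(1+o(1))\sqrt k$. The address $\sigma(x)$ of $x\in\mathbb F_2^k$ is the vector of group majorities. There are between $\sqrt k$ and $2\sqrt k$ addresses.

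Choose coefficients $a_i^\sigma\in\mathbb M$, for all positions and addresses, so that:

P1: For each $\sigma$, every element of $\mathbb M$ occurs among the $a_i^\sigma$ with $i>k_0$.

P2: For uniform $\sigma$ and each set $I$ of at most $\ell$ positions, the law of $(a_i^\sigma)_{i\in I}$ is within $\gamma$ of $\nu^I$ in total variation.

For large $k$, independent draws from $\nu$ have both properties with high probability, by Hoeffding's inequality and a union bound over polynomially many events. Writing $a_i=a_i^{\sigma(x)}$, define
$$M(x)=\sum_ia_ix_i,\qquad\pi(x)=\sum_{i:\,a_i=0}x_i,\qquad f(x)=\Gamma(M(x))\oplus\pi(x).$$
By P1, once the address bits are fixed, $(M,\pi)$ is an affine surjection onto $\mathbb M\times\mathbb F_2$. Hence all fibres of $(M,\pi)$ have the same size, and the address bits are uniform on each fibre.

We need two facts about a point $x$ drawn uniformly from a fibre. Distances below are in total variation, and $k$ is large.

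E1: If $|I|=\ell_1$, then $x_{I^c}$ is within $3\gamma$ of uniform.

E2: For each $i$, the vector $x_{\{i\}^c}$ is within $3\gamma$ of its law when only the value of $M$ is prescribed.

To prove them, call $I$ *quiet* if the bits outside $I$ determine the address. For $|I|\le\ell_1$ this has probability $1-O(k^{-1/4})$. Suppose that $I$ is quiet and that its coefficients span $\mathbb M$ and include $0$. Then $x_{I^c}$ has exactly $2^{|I|-g-1}$ completions in the fibre, so it has the same probability as under the uniform law. By P2, such values have total probability at least $1-3\gamma$. This proves E1.

If $\{i\}$ is quiet and $a_i=0$, flipping $x_i$ changes $\pi$ and preserves $M$. The two laws in E2 agree on this event, which has probability at least $1-3\gamma$. This proves E2.

*The family $\mathcal C$.* Let $b=\lfloor\log_2(d/k)\rfloor$. Each position $i>k_0$ has a block of $2^b$ features, labelled by $v\in\mathbb F_2^b$. Each address position has one feature, labelled $0$. Remaining features are constant.

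Let $\mathcal H\subset(\mathbb F_2^b)^k$ be a Reed–Solomon code of dimension $\ell$ over $\mathbb F_{2^b}$. It exists because $2^b\ge k$. A uniform $h\in\mathcal H$ has $\ell$-wise independent uniform coordinates.

Let $\mathcal C$ consist of the transversals $S=(s_1,\dots,s_k)$ such that, for all $\sigma$ and all $h\in\mathcal H$,
$$\sum_ia_i^\sigma\langle h_i,s_i\rangle=0,\qquad\sum_{i:\,a_i^\sigma=0}\langle h_i,s_i\rangle=0. \tag{9}$$
These amount to at most $2\sqrt k\,(g+1)\ell b$ linear equations in $(k-k_0)b$ binary unknowns. So (8) holds.

*The channel $\Lambda$.* Draw $\Phi$ with i.i.d. $V(\cdot|z)$ entries, a uniform bit $\kappa$, and an encoding $\alpha$ of the table $\Phi\oplus\kappa$. Put $H=A\Xi$. Draw $x^\circ$ uniformly from
$$\Omega=\{x:\ M(x)\in\alpha(\Xi),\ \pi(x)=\kappa\}.$$
Using the address of $x^\circ$, call position $i$ *free* if $i>k_0$ and $a_i\in H\setminus\{0\}$. With a uniform $h\in\mathcal H$ and independent fair bits $\omega_{i,v}$, set
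$$X_{i,v}=x_i^\circ+\langle h_i,v\rangle+\mathbf 1\{i\text{ free}\}\,\omega_{i,v}.$$

Fix $S\in\mathcal C$ and write $x^*=X_S$. By (9), for each $(h,\omega)$ the map $x^\circ\mapsto x^*$ is a bijection of $\Omega$ that preserves the address bits. So $x^*$ is uniform on $\Omega$ and independent of $(h,\omega)$. Thus $M(x^*)=\alpha(\xi^*)$ for a uniform $\xi^*$ independent of $(\Phi,\kappa,\alpha)$, and $f(x^*)=\Phi(\xi^*)$. This proves (7).

Planting only sets $\Phi(\xi^*)=U$. Given $(\Phi,\kappa,\alpha,\xi^*)$, the point $x^*$ is still uniform on the fibre over $(\alpha(\xi^*),\kappa)$. For $v\ne s_i$,
$$X_{i,v}=x_i^*+\langle h_i,v-s_i\rangle+\mathbf 1\{i\text{ free}\}\,\omega'_{i,v}, \tag{10}$$
where the $\omega'_{i,v}=\omega_{i,v}-\omega_{i,s_i}$ are independent fair bits.

*Verification of A2.* Fix a $k$-set $T\ne S$, and define three sets of positions:

- $I_0$, where $T$ has no feature;
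- $I_1$, where $T$ has exactly one feature and it is not $s_i$;
- $I_2$, where $T$ has at least two features.

Then $|I_2|\le|I_0|$ and $I_0\cup I_1\ne\emptyset$. We show that $(P^S_T,Q^S_T)$ is within $O(\gamma)$, with an absolute constant, of the image of $(pKV,qKV)$ under some channel. A pair of identical laws is such an image.

*Case 1: $|I_0|\ge\ell_1$.* Take $I\subset I_0$ of size $\ell_1$. When $I$ is quiet, $X_T$ is a fixed function of $(x^*_{I^c},H,h,\omega')$. By E1 and (iii), this tuple is within $3\gamma$ of a law that is the same in both classes.

In the remaining cases $|I_2|<\ell_1$. The address is uniform and independent of $H$. By P2, some position of $I_2$ is free with probability at most $\ell_12^{r-g}+\gamma\le2\gamma$. At that cost, delete the $\omega'$ terms in (10) for $i\in I_2$.

*Case 2: $|I_0|<\ell_1$ and $|I_1|<\ell_2$.* The $h_i$ with $i\in I_1\cup I_2$ are independent and uniform. So the features of $T$ at positions in $I_1$ are fair bits, independent of $x^*$ and $h_{I_2}$. For any $i\in I_0\cup I_1$, the rest of $X_T$ is a function of $x^*_{\{i\}^c}$ and $h_{I_2}$. By E2, $X_T$ is within $3\gamma$ of the output of a fixed channel with input $\alpha(\xi^*)$. By (ii), this input is generated from $U\oplus\kappa$, whose law is the same in both classes.

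*Case 3: $|I_0|<\ell_1$ and $|I_1|\ge\ell_2$.* Obtain $x'$ from $x^*$ by adding the $\omega'$ terms of $T$ at the free positions of $I_1$. Then $X_T$ is a fixed function of $x'$ and the independent variable $h$.

With probability at least $1-2\gamma$, the coefficients on $I_1$ include all of $\mathbb M$. For any such address, $M(x')-M(x^*)$ is uniform on $H$, while $\pi$ and the address bits are unchanged. Hence, up to an error $2\gamma$, the point $x'$ is uniform on the fibre over $(\alpha(\xi'),\kappa)$, where $\xi'$ is a fresh uniform element of $\Xi$. By (ii), such a point is the output of a fixed channel with input $\Phi(\xi')$. The two laws of this input are within $2^{-r}\le\gamma$ of $pKV$ and $qKV$.

In all three cases, Lemma 1(a) and data processing give $D_T\le D_S-\Delta+O(e^L\gamma)$. Since $\Delta>\eta$, A2 holds for small $\gamma$. ∎

## Appendix D: Proofs of Theorem 5 and Proposition 7

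Put $t_0=1/(1+e^L)$ and $\mu=(p+q)/2$. Let $t(u)=q(u)/(p(u)+q(u))$, with $t=\frac12$ on null letters. Then $t(u)\in[t_0,1-t_0]$, and
$$D(p\|q)=2\,\mathbb E_\mu\varphi(t(U)),\qquad\varphi(t)=(1-t)\log\frac{1-t}t,\qquad\varphi''(t)=\frac1{t^2(1-t)} .$$
Let $B(s,t)=\varphi(s)-\varphi(t)-\varphi'(t)(s-t)$. Let $\mathrm{kl}(t,s)$ denote $D(\mathrm{Bernoulli}(t)\,\|\,\mathrm{Bernoulli}(s))$.

*Two scalar inequalities.* For $s,t\in[t_0,1-t_0]$,
$$t_0B(t,s)\le\mathrm{kl}(t,s),\qquad t_0B(s,t)\le1-e^{-\mathrm{kl}(t,s)}. \tag{11}$$
The first follows from $t_0\varphi''(t)\le1/(t(1-t))$.

For the second, put $\lambda=\log\frac{s(1-t)}{t(1-s)}$ and $\rho=1-t+te^\lambda$. Direct substitution gives
$$B(s,t)=\frac{(1-t)(e^\lambda-1-\lambda)}{\rho},\qquad1-e^{-\mathrm{kl}(t,s)}=\frac{\rho-e^{t\lambda}}{\rho}.$$
Let $(a,b)$ be uniform on the triangle $\{a,b\ge0,\ a+b\le1\}$. Integration gives
$$e^\lambda-1-\lambda=\frac{\lambda^2}2\,\mathbb Ee^{\lambda a},\qquad\rho-e^{t\lambda}=t(1-t)\frac{\lambda^2}2\,\mathbb Ee^{\lambda(a+tb)} .$$
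By Jensen's inequality, $\mathbb E[e^{\lambda tb}\mid a]\ge\min\{1,e^{\lambda/2}\}$. It remains to check that $t_0\le t\min\{1,e^{\lambda/2}\}$. This follows from $t\ge t_0$ and
$$t^2e^\lambda=t(1-t)\frac s{1-s}\ge t_0(1-t_0)\frac{t_0}{1-t_0}=t_0^2 .$$

*The lower bound.* Given a test pair, draw $U\sim\mu$, $Z\sim K(\cdot|U)$ and $U'\sim V(\cdot|Z)$. Write $t=t(U)$, $t'=t(U')$ and $s=\mathbb E[t|Z]$. Bayes' rule gives
$$J=2\,\mathbb E\,\mathrm{kl}(t,s)+2\,\mathbb E\,D\big(\mu(\cdot|Z)\,\|\,V(\cdot|Z)\big). \tag{12}$$
A conditional mean minimizes the expectation of $B(t,\cdot)$, and $U,U'$ are independent given $Z$. Therefore
$$\Delta=2\,\mathbb EB\big(t,\mathbb E[t|U']\big)\le2\,\mathbb EB(t,t')=2\,\mathbb EB(t,s)+2\,\mathbb EB(s,t'). \tag{13}$$

Fix $Z=z$ and put $G(u)=\frac{t_0}2B(s,t(u))$. By (11),
$$1-G(u)\ge\tfrac12\big(1+e^{-\mathrm{kl}(t(u),s)}\big)\ge e^{-\mathrm{kl}(t(u),s)/2}.$$
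The Gibbs variational inequality now gives
$$\mathbb E_{V(\cdot|z)}G\le-\log\mathbb E_{V(\cdot|z)}(1-G)\le D\big(\mu(\cdot|z)\|V(\cdot|z)\big)+\tfrac12\mathbb E[\mathrm{kl}(t,s)\mid z].$$
Average over $z$ and add $\frac{t_0}2\mathbb EB(t,s)\le\frac12\mathbb E\,\mathrm{kl}(t,s)$. By (12) and (13), $t_0\Delta/4\le J/2$. Hence $C(\eta;p,q)\ge t_0\eta/2$.

*Sharpness.* Take three letters with $t$-values $t_0$, $t_0+\delta$ and $1-t_0$, and with $\mu$-masses $\mu_0$, $\mu_0$ and $1-2\mu_0$. For small $\delta>0$, choose $\mu_0$ so that $\mathbb E_\mu t=\frac12$. Set $p=2\mu(1-t)$ and $q=2\mu t$.

Let $K$ replace each of the first two letters by a common erasure symbol with probability $2\beta$. Let $V$ resolve an erasure by a fair coin. Both channels are otherwise the identity, so $KV$ swaps the first two letters with probability $\beta$. By (12) and Taylor expansion,
$$J=\frac{\beta\mu_0\delta^2}{t_0(1-t_0)}(1+O(\delta)),\qquad\Delta=\frac{2\beta(1-\beta)\mu_0\delta^2}{t_0^2(1-t_0)}(1+O(\delta)). \tag{14}$$
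For fixed $\delta$, every small $\eta$ equals $\Delta$ for some small $\beta$. The ratio $J/\Delta$ tends to $t_0/2$ as $\delta,\beta\to0$. This proves Theorem 5. ∎

*Proof of Proposition 7:* Use the same pair, with $\eta=\Delta$. Put the salient feature at a uniformly random position. Generate every other feature from it independently through the swap channel $KV$.

A wrong feature has the same empirical distribution as the salient one, within a class, if equally many swaps occur in the two directions. Given a typical salient column in the $P$-sample, the probability of exactly $\lfloor n\beta\sqrt{p_1p_2}\rfloor$ swaps in each direction has exponent
$$p_1\,\mathrm{kl}\big(\beta\sqrt{p_2/p_1},\beta\big)+p_2\,\mathrm{kl}\big(\beta\sqrt{p_1/p_2},\beta\big)=\beta(\sqrt{p_1}-\sqrt{p_2})^2+O(\beta^2).$$
Adding the corresponding exponent for $Q$ gives
$$\frac{\beta\mu_0\delta^2}{2t_0(1-t_0)}(1+O(\delta))+O(\beta^2).$$
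By (14), this is below $(1+\epsilon)t_0\eta/4$ when first $\delta$ and then $\beta$ are small.

The wrong features are independent given the salient column. So the number of features that match both of its empirical distributions tends to infinity in probability. By symmetry, these features are equally likely to be salient given everything the decoder sees. The success probability therefore tends to zero. ∎
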